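# SHARPNESS OF SECOND-ORDER NECESSARY CONDITIONS FOR DEGENERATE NONLINEAR PROGRAMS: THE NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer's second-order necessary condition for nonlinear programs needs no constraint qualification. We ask where it can be strengthened by any condition that uses derivatives up to order two at the given point and is necessary for all $C^2$ problems. For $n$ variables, $r$ equations with $2\le r\le n-2$, and at least $n-r-1$ inequalities, we show that no improvement is possible at any point of a generic family with fewer than $2(n-r)+8$ parameters, and that this number is exact. Without inequalities, and for $n>r$, at least $(n-r)^{3/2}/6$ parameters are needed. The exponent $3/2$ is attained for infinitely many values of $n-r$, provided $r\ge3\sqrt{n-r}+2$. The example is a quadratic mapping with $k$ components in about $k^2/9$ variables which vanishes only at the origin, yet retains a zero under every $C^2$-small perturbation.

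**Key words.** Second-order optimality conditions, abnormal points, generic families, quadratic mappings.

**AMS subject classifications.** 90C30, 90C31, 90C46, 58K25

## 1. Introduction.

This paper concerns the strength of second-order necessary conditions for the problem

$$(MP)\qquad \min f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad G(x)=0,$$

where $f,g_i:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^r$ are of class $C^2$. Throughout, $e:=n-r$. The *corank* of a feasible point $\bar x$ is $k:=r-\operatorname{rank}G'(\bar x)$, and $\bar x$ is *degenerate* if $k>0$.

At a degenerate point the Fritz John conditions of first and second order hold regardless of optimality. Such points occur stably in one-parameter families, as the constraint $x_1x_2=u$ shows. Conditions that remain informative there are due to Avakov [6], Arutyunov [2], [3], Gfrerer [11], and Arutyunov, Avakov and Izmailov [4]. For more recent work on second-order conditions see [7].

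To state Gfrerer's condition, move $\bar x$ to the origin, let $\mathcal I$ be the set of active inequalities, and put

$$h:=(f-f(0),(g_i)_{i\in\mathcal I},G),\qquad C:=\mathbb R_-^{1+|\mathcal I|}\times\{0\}\subset Y:=\mathbb R^{1+|\mathcal I|}\times\mathbb R^r.$$

Write $h(x)=Ax+H(x)+o(|x|^2)$ with $A$ linear and $H$ quadratic. The critical cone is $\mathcal C:=A^{-1}C$. With $D:=C+\operatorname{Im}A$, the Fritz John multipliers are the nonzero elements of the polar cone $D^\circ$. By the Farkas lemma, [11, Corollary 5.1] says that every local minimizer has the following property.

**(G)** *For each $z\in\mathcal C$ with $H(z)\in D$ there is $\lambda\in D^\circ\setminus\{0\}$ such that $\langle\lambda,H(z)\rangle=0$ and $\langle\lambda,H'(z)s\rangle\ge0$ for all $s\in\mathcal C$.*

The *jet* of a problem at a point is the second-order Taylor polynomial of $(f,g,G)$ there, with the point moved to the origin. Jets form a finite-dimensional vector space $J$.

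DEFINITION 1.1. *A jet is* realizable *if it is the jet of some $C^2$ problem at a local minimizer. A* gap jet *is a jet at a feasible point that satisfies (G) but is not realizable.*

Thus a second-order condition that is necessary for all $C^2$ problems can improve on (G) at gap jets and nowhere else. Conditions valid only for smoother data are not considered here.

Gfrerer showed that there are no non-degenerate gap jets [10]. He also excluded gap jets when the standard second-order condition can be verified within a pointed cone of multipliers [11, Theorem 5.2]. Arutyunov [2], [3] obtained such cones for 2-normal constraints, and proved 2-normality generic under restrictions on the dimensions. These are the closest earlier results we know. They give sufficient conditions for sharpness, but do not determine where it first fails. We measure this by counting parameters, as is done for other singularities of optimization problems in [13], [14].

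DEFINITION 1.2. *A* $p$-parameter family *is a $C^\infty$ mapping $(f,g,G):\mathbb R^n\times\mathbb R^p\to\mathbb R^{1+m+r}$. Families carry the Whitney topology. Let $p(n,m,r)$ be the least $p$ for which there is a nonempty open set of families each having a gap jet at some point and some parameter value.*

There are no gap jets if $r\le1$ or $e\le0$, and in §3 we determine all gap jets of corank two. In §4 we deduce that, for $r\ge2$,

$$p(n,m,r)=\begin{cases}8&\text{if }e=1,\\ 2e+8&\text{if }e\ge2\text{ and }m\ge e-1.\end{cases}$$

Problems without inequalities behave differently. We prove in §6 that $p(n,0,r)$ has order $e^2$ if $2\le r\le\sqrt e/3$, and is at least $e^{3/2}/6$ whenever $e\ge1$. It is at most $7e^{3/2}$ if $e=t^2+1$ with an integer $t\ge22$ and $r\ge3t+2$. This last bound rests on the construction in §5. Below each of our lower bounds, the families without gap jets form a residual set.

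Quadratic mappings are homogeneous. A zero of a mapping is *regular* if the derivative there is surjective. The *kernel* of a quadratic mapping $Q$ is $\{z:Q'(z)=0\}$. The index $\operatorname{ind}q$ of a quadratic form is its number of negative eigenvalues, and ri denotes relative interior. For elementary facts on semialgebraic sets we refer to [8].

## 2. Preliminaries.

Fix a feasible jet. Let $Y_1:=\operatorname{span}D=\mathbb R^{1+|\mathcal I|}\times\operatorname{Im}G'(0)$ and $Y_2:=Y_1^\perp\cong\mathbb R^k$. Split $H=H_1+H_2$ and $G=G_1+G_2$ accordingly, and define

$$T:=\operatorname{span}\mathcal C,\qquad Q:=H_2|_T,\qquad U:=\{z\in\operatorname{ri}\mathcal C: H_1(z)\in\operatorname{ri}D\}.$$

The cone $U$ is open in $T$, and $0\notin U$. Indeed, if $0\in\operatorname{ri}D$, then $D=Y_1$, so some $z$ has $Az\in\operatorname{ri}C$, and $\mathcal C$ is not a subspace.

LEMMA 2.1. *Condition (G) holds if and only if $Q$ has no regular zero in $U$.*

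*Proof.* Let $z\in U$ be a zero of $Q$ and let $\lambda$ be given by (G). The functional $\lambda$ is nonpositive on $D$ and vanishes at $H(z)\in\operatorname{ri}D$, so $\lambda\in Y_2$. Likewise $\langle\lambda,H'(z)\,\cdot\rangle$ is nonnegative on $\mathcal C$ and vanishes at $z\in\operatorname{ri}\mathcal C$, so it vanishes on $T$. Hence $z$ is not regular.

Conversely, let (G) fail at $z$. Then $Q(z)=0$ and, by separation, $H'(z)(\mathcal C+\mathbb Rz)-D=Y$. In particular $Q'(z)$ is surjective. Take $s_0\in\operatorname{ri}\mathcal C$ and $d_0\in\operatorname{ri}D$. Representing $d_0-H'(z)s_0$ in this way gives $s\in\operatorname{ri}\mathcal C+\mathbb Rz$ with $H'(z)s\in\operatorname{ri}D$. Since $Q'(z)s=0$, there is a curve $z+\tau s+o(\tau)$ of regular zeros of $Q$. It lies in $U$ for small $\tau>0$. ∎

The next two propositions give a criterion for realizability and a criterion against it.

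PROPOSITION 2.2. *The jet is realizable if there is a polynomial mapping $v:T\to Y_2$ such that*

$$\text{for each compact }K\subset U,\quad Q+\varepsilon v\ \text{ has no zero in }K\text{ for all small }\varepsilon>0.\tag{2.1}$$

*Proof.* Extend $v$ polynomially to $\mathbb R^n$, fix $s_0\in\operatorname{ri}\mathcal C$ and $d_0\in\operatorname{ri}D$, and put

$$\Phi(z,\theta,\varepsilon):=H(z+\theta s_0)-\theta d_0+\varepsilon v(z+\theta s_0).$$

For $\theta>0$, the points $z+\theta s_0$ with $z\in\mathcal C$, $|z|=1$ and $H_1(z+\theta s_0)\in D+\theta d_0$ form a compact subset of $U$. So (2.1) gives $\varepsilon(\theta)>0$ such that $\Phi(z,\theta,\varepsilon)\notin D$ for all unit vectors $z\in\mathcal C$ and $0<\varepsilon<\varepsilon(\theta)$.

The largest such $\varepsilon(\theta)\le1$ is a positive semialgebraic function. It therefore exceeds some power $\theta^M$, $M\in\mathbb N$, for small $\theta$. For the same reason there is $M'\in\mathbb N$ such that, for small $\theta>0$,

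$$\min_{|z|=1}\big\{\operatorname{dist}(Az,C)+\operatorname{dist}(\Phi(z,\theta,\theta^M),D)\big\}\ge\theta^{M'}.\tag{2.2}$$

For $|z|=1$ and $\tau\ge0$ define

$$\tilde h(\tau z):=\tau Az+\tau^2\Phi(z,\theta,\theta^M),\qquad\theta:=\tau^{1/(2M')}.$$

Then $\tilde h-A-H$ is a finite sum of mappings that are smooth off the origin and positively homogeneous of degree greater than two. Hence $\tilde h$ is $C^2$ and has the given jet.

If $\tau>0$ and $\tilde h(\tau z)\in C$, then $\Phi(z,\theta,\theta^M)\in D$ and $\operatorname{dist}(Az,C)=O(\tau)$. For small $\tau$ this contradicts (2.2), whose right side is $\sqrt\tau$. So the origin is a strict local minimizer of the problem defined by $\tilde h$. ∎

DEFINITION 2.3. *A zero $z$ of a quadratic mapping $Q$ is* persistent *if, for every closed ball $B$ centered at $z$, all mappings sufficiently close to $Q$ in $C^2(B)$ have a zero in $B$.*

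PROPOSITION 2.4. *If $U$ contains a persistent zero of $Q$, the jet is not realizable.*

*Proof.* Let $z$ be such a zero, and take any $C^2$ problem with the given jet. Near the origin, $\{G_1=0\}$ has a $C^2$ parametrization $\psi(u)=u+\psi_2(u)+o(|u|^2)$, $u\in\operatorname{Ker}G'(0)$, with $\psi_2$ quadratic.

Since $\operatorname{ri}D=\operatorname{ri}C+\operatorname{Im}A$, there is $y$ with $Ay+H_1(z)\in\operatorname{ri}C$. The operator $G'(0)$ maps both $y$ and $\psi_2(z)$ to $-\frac12G_1''(0)(z,z)$, so $u_0:=y-\psi_2(z)\in\operatorname{Ker}G'(0)$. For $w$ in a small ball $B\subset U$ about $z$, put $x_\tau(w):=\psi(\tau w+\tau^2u_0)$. Uniformly on $B$,

$$h(x_\tau(w))=\tau Aw+\tau^2\big[A(u_0+\psi_2(w))+H(w)\big]+o(\tau^2).$$

The first $1+|\mathcal I|$ components of $Aw$ are nonpositive. Those of the bracket are negative at $w=z$, hence on $B$ if $B$ is small. So for small $\tau>0$ all points $x_\tau(w)$ satisfy the inequalities and have objective value below $f(0)$.

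Finally, $G_2'(0)=0$ implies $\tau^{-2}G_2\circ x_\tau\to Q$ in $C^2(B)$. By persistence, one of these points is feasible for each small $\tau>0$. ∎

## 3. The case of corank at most two.

Two quadratic mappings are *equivalent* if they differ by invertible linear transformations of source and target. We need the following three mappings into $\mathbb R^2$, whose source may have further coordinates:

$$(x_1x_3-x_2^2,\ x_1x_2),\tag{3.1}$$
$$(x_1^2-x_2^2,\ x_1x_2),\tag{3.2}$$
$$(x_1x_3,\ x_1x_2).\tag{3.3}$$

LEMMA 3.1. *Let $Q:T\to\mathbb R^2$ be quadratic and equivalent to none of (3.1)–(3.3). Suppose that $\langle\lambda,Q\rangle$ is indefinite for all $\lambda\ne0$.*

1. *Let $z$ be a zero of $Q=(q_1,q_2)$ which is not a limit of regular zeros, with $q_1'(z)\ne0$ and $q_2'(z)=0$. After a possible change of sign, $q_2$ is positive semidefinite and nonzero on $E:=\operatorname{Ker}q_1'(z)$, and $q_2\ge0$ on $\{q_1=0\}$ near $z$.*
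2. *$Q$ has a regular zero in $T$.*

*Proof.* 1. Take a chart $E\ni u\mapsto z+u+O(|u|^2)$ of $\{q_1=0\}$. In it $q_2$ becomes an analytic function $\varphi(u)=q_2(u)+O(|u|^3)$ without regular zeros near $0$. If $q_2|_E$ were indefinite, it would have a regular zero, and so would $\tau^{-2}\varphi(\tau\,\cdot)$ nearby for small $\tau$. Thus we may assume $q_2\ge0$ on $E$.

Suppose that $q_2|_E=0$. Then $q_2=x_1x_2$, where $x_1:=q_1'(z)$ and $x_2$ are independent linear forms vanishing at $z$. Complete them to coordinates $(x_1,x_2,x_3,w)$ with $z=(0,0,1,0)$. After absorbing the terms divisible by $x_1$ into $x_3$, we have

$$q_1=x_1x_3+cx_2^2+x_2\ell(w)+q_0(w),$$

with $\ell$ linear and $q_0$ quadratic. If $q_0(w)\ne0$, the points $(-\tau^2q_0(w),0,1,\tau w)$ are regular zeros tending to $z$. Hence $q_0=0$. If $\ell\ne0$, choose $w$ with $\ell(w)=-c$; then the points $(0,\tau,1,\tau w)$ are regular zeros tending to $z$. Hence $\ell=0$, and $Q$ is equivalent to (3.1) or (3.3), which is excluded.

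So $q_2(u_0)>0$ for some $u_0\in E$, and near $0$ the function $\varphi$ is convex on lines parallel to $u_0$. Fix a small $\delta>0$. For $u$ close to $0$ we have $\varphi(u+\delta u_0)>0$. If $\varphi(u)<0$, convexity gives a regular zero between $u$ and $u+\delta u_0$. Therefore $\varphi\ge0$ near $0$.

2\. First we show that some $\langle\lambda,Q\rangle$ has rank at least three. Otherwise $Q=(x_1x_2,y_1y_2)$, where the four linear forms span a space of dimension two or three. In dimension two, a plane of indefinite binary forms is orthogonal to a positive definite matrix, so $Q$ is equivalent to (3.2). In dimension three we may take $y_2=x_3$ and $y_1=\alpha x_1+\beta x_2+\gamma x_3$. The Hessian determinant of $\mu x_1x_2+y_1y_2$ is $2\mu\alpha\beta-2\gamma\mu^2$. It vanishes for all $\mu$, so $\gamma=\alpha\beta=0$, and $Q$ is equivalent to (3.3).

We may thus assume $\operatorname{rank}q_1\ge3$. The regular zeros of $q_1$ are dense in its zero set. They form an analytic manifold with one component, or with two components exchanged by $x\mapsto-x$.

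By Dines' theorem [9], the image of a quadratic mapping into $\mathbb R^2$ is convex. Here it lies in no half-plane, so $Q$ is onto. Hence $q_2$ takes both signs on one component $M$. By analyticity, the closures of $\{q_2>0\}$ and $\{q_2<0\}$ in $M$ cover $M$, so they meet at some point $z$. If $Q$ had no regular zero, we could arrange $q_2'(z)=0$ by adding a multiple of $q_1$ to $q_2$. This contradicts part 1. ∎

THEOREM 3.2. *Let a feasible jet satisfy (G).*

1. *If $k\le1$ or $e\le0$, the jet is realizable.*
2. *If $k=2$, it is a gap jet if and only if $Q$ has a zero in $U$ and is equivalent to (3.1) or (3.2).*

*Proof.* By Lemma 2.1, no point of the open set $U$ is a limit of regular zeros of $Q$. To prove realizability we verify (2.1).

1\. If $k=0$, every point is a regular zero, so $U=\emptyset$. Let $k=1$. If $Q$ is semidefinite, take $v=\pm1$. If it is indefinite, its regular zeros are dense in its zero set, so $v=0$ will do.

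If $e\le0$, then $\dim T\le k+e\le k$. Choose a regular value $-v$ of $Q$. The algebraic set $Q^{-1}(-v)$ is discrete, hence finite. So $Q^{-1}(-\varepsilon v)=\sqrt\varepsilon\,Q^{-1}(-v)$ shrinks to the origin, which is not in $U$.

2\. For (3.1), the regular zeros are dense in $T_0:=\{x_2=x_3=0\}$. A zero in $U$ therefore has $x_1=x_2=0$ and $x_3\ne0$. On the $(x_1,x_2)$-plane through it, this zero is isolated and has Brouwer degree $\pm1$. For (3.2), every zero has degree $2$ on that plane. These zeros are persistent, and Proposition 2.4 applies.

It remains to prove realizability in all other cases. If $Q$ has no zero in $U$, take $v=0$. If $\langle\lambda,Q\rangle\ge0$ for some $\lambda\ne0$, take $v=\lambda$. For (3.3), the points with $x_2=x_3=0$ are limits of regular zeros and lie outside $U$. There $v=(x_2,-x_3)$ works, since $\langle v,Q+\varepsilon v\rangle=\varepsilon(x_2^2+x_3^2)$.

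In the remaining case Lemma 3.1 applies. Let $z_0$ be a regular zero. Each $z$ in the kernel of $Q$ is the limit of the regular zeros $z+\tau z_0$. So $Q'(z)$ has rank one at every zero $z\in U$. With an orthonormal basis $(u_i)$ of $T$, put

$$\Pi(x):=\operatorname{tr}\big(Q'(x)^*Q'(x)\big)\operatorname{Id}-Q'(x)^*Q'(x),\qquad v(x):=\sum_iQ(\Pi(x)u_i).$$

Let $z\in U$ be a zero, and choose target coordinates as in part 1 of Lemma 3.1. Then $\Pi(z)$ is a positive multiple of the orthogonal projection onto $E$, so $v_2(z)>0$.

Suppose that $Q(x_j)=-\varepsilon_jv(x_j)$ with $x_j\to z$ and $\varepsilon_j\downarrow0$. Then $x_j$ is within $O(\varepsilon_j)$ of $\{q_1=0\}$, where $q_2\ge0$. Since $q_2'(z)=0$, we get $q_2(x_j)\ge-o(\varepsilon_j)$. This contradicts $v_2(z)>0$ and proves (2.1). ∎

## 4. The number of parameters for the mathematical programming problem.

The *cost* of a semialgebraic subset or submanifold of $J$ is its codimension minus $n$. Feasibility imposes $r$ equations and corank $k$ imposes $k(k+e)$ more. So the feasible jets of corank $k$ have cost

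$$k(k+e)-e.\tag{4.1}$$

LEMMA 4.1.

1. *If all gap jets lie in a semialgebraic set of cost at least $p_0$, then for $p<p_0$ a residual set of $p$-parameter families has no gap jet. In particular $p(n,m,r)\ge p_0$.*
2. *If a nonempty smooth submanifold $\Sigma\subset J$ of cost $p_0$ consists of gap jets, then $p(n,m,r)\le p_0$.*

*Proof.* Part 1 is Thom's jet transversality theorem [12], applied to the finitely many strata of the set. Each has codimension greater than $n+p$.

For part 2, let $Z$ be the kernel of the restriction of $H_2$ to $\operatorname{Ker}G'(0)$. After shrinking $\Sigma$, both $k$ and $\dim Z$ are constant on it. Fix a polynomial $F\in\Sigma$ with tangent space $T_F\Sigma$. Let $K:=y\sum_i\zeta_i^3$, where $0\ne y\in Y_2$ and the linear forms $\zeta_i$ restrict to coordinates on $Z$. Moving the base point in direction $\xi$ changes the jet of $F+\mu K$ with velocity $\partial_\xi F+\mu\,\partial_\xi K$. We claim that for large $\mu$ this velocity lies in $T_F\Sigma$ only if $\xi=0$.

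Tangency requires that $G'(0)\xi=0$ and that $G''(0)(\xi,\cdot)$ map $\operatorname{Ker}G'(0)$ into $\operatorname{Im}G'(0)$. This means $\xi\in Z$.

Next consider a curve in $\Sigma$ through $F$ with purely quadratic velocity $\dot H$. Along it we have $\langle\lambda,H(\zeta)\rangle=0$ for smooth selections $\lambda\in Y_2$ and $\zeta\in Z$. Since $G'(0)$ has velocity zero, $\dot\lambda\in Y_2$ and $\dot\zeta\in\operatorname{Ker}G'(0)$. Differentiation therefore gives $\dot H_2|_Z=0$. Consequently $\xi\mapsto\partial_\xi K$ is injective from $Z$ to $J/T_F\Sigma$, and the claim follows.

Complete these velocities to a complement of $T_F\Sigma$ by polynomials $F_1,\dots,F_{p_0}\in J$. The jets of the family $F+\mu K+\sum_iu_iF_i$ meet $\Sigma$ transversally at $(x,u)=(0,0)$. Hence the jets of every nearby family meet $\Sigma$. ∎

THEOREM 4.2. *Let $r\ge2$ and $e\ge1$, and put*

$$p_2:=\min\big\{(e+1)(e+3),\ \ 2e+4+\max\{2,\,e+1-m\}^2\big\}.$$

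*Then $\min\{p_2,\,2e+9\}\le p(n,m,r)\le p_2$, and $p(n,m,r)=p_2$ if $r=2$. In particular, $p(n,m,r)=8$ if $e=1$, and $p(n,m,r)=2e+8$ if $e\ge2$ and $m\ge e-1$.*

*Proof. Lower bound.* By Theorem 3.2, gap jets have $k\ge2$. By (4.1), corank at least three costs at least $2e+9$, and it cannot occur if $r=2$. So let $k=2$, which costs $e+4$. Put $N:=\dim T$. A gap jet has $N\ge3$, because $Q$ has a nontrivial zero and is of type (3.1) or (3.2).

On $\mathbb R^3$, the tangent space to the equivalence class of (3.1) is spanned by the mappings $x_i\partial_jQ$ and $MQ$, $M\in\mathbb R^{2\times2}$. It has dimension $10$, and a complement is spanned by $(0,x_2x_3)$ and $(0,x_3^2)$. On $\mathbb R^N$ the choice of the kernel adds $3(N-3)$ dimensions. Thus type (3.1) has codimension

$$N(N+1)-(3N+1)=(N-1)^2-2.$$

Type (3.2) has dimension $6+2(N-2)$, and so the larger codimension $N^2-N-2$.

Let $a_0$ and $a_i$, $i\in\mathcal I$, be the restrictions of $f'(0)$ and $g_i'(0)$ to $\operatorname{Ker}G'(0)$, a space of dimension $e+2$. Suppose that $j$ of these forms have rank $\rho<j$ on a $d$-dimensional subspace determined by the jet of $G$. Then at least $j-1$ inequalities are active, and the number of conditions imposed on the jets of $f$ and $g$ is at least

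$$(j-1)+(j-\rho)(d-\rho)\ge d.\tag{4.2}$$

Let $\mathcal I_0$ be the set of indices $i\in\{0\}\cup\mathcal I$ for which $a_i$ vanishes on $\mathcal C$. Then $T$ is the common kernel of these forms.

Suppose first that $\mathcal I_0\ne\emptyset$. The forms $a_i$, $i\in\mathcal I_0$, are dependent, since otherwise a small displacement of a point of $\operatorname{ri}\mathcal C$ would make all the $a_i$ negative. Their rank is therefore at most $m$, and $N\ge\max\{3,e+2-m\}$. By (4.2) the cost is at least

$$(e+4)+(e+2)+(N-1)^2-2=2e+4+(N-1)^2.\tag{4.3}$$

Now let $\mathcal I_0=\emptyset$. Then $N=e+2$, $D=Y_1$, and $U=\{z:a_iz<0\text{ for all }i\}$. Type (3.2) costs at least $e^2+4e+4$. For type (3.1), condition (G) forces $U$ to miss the $e$-dimensional subspace $T_0$, so the $a_i$ are dependent on $T_0$. By (4.2) the cost is at least

$$(e+4)+(e+1)^2-2+e=(e+1)(e+3).\tag{4.4}$$

Lemma 4.1 gives the lower bound.

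*Upper bound.* In the following two examples the other $r-2$ equations set additional variables to zero, and unused inequalities read $-1\le0$. The first example is

$$\min_{x\in\mathbb R^{e+2}}\ -x_3\quad\text{s.t.}\quad x_1x_3-x_2^2=0,\quad x_1x_2=0.\tag{4.5}$$

Consider the nearby feasible jets of corank two for which $Q$ is of type (3.1) and $a_0$ vanishes on $T_0$. They form a manifold of cost (4.4). For each of them the half-space $U$ misses $T_0$ and contains a zero of $Q$. By Lemma 2.1 and Theorem 3.2 they are gap jets.

For the second example let $\rho:=\min\{m,e-1\}$ and $N:=e+2-\rho$, and take

$$\min_{(x,y)\in\mathbb R^N\times\mathbb R^\rho}\ \sum_{i=1}^\rho y_i+|x|^2-2x_3^2\quad\text{s.t.}\quad y\ge0,\quad x_1x_3-x_2^2=0,\quad x_1x_2=0.\tag{4.6}$$

Consider the nearby feasible jets of corank two for which these $\rho$ inequalities are active, $a_0,\dots,a_\rho$ are dependent, and $Q$ is of type (3.1). Activity and dependence impose $\rho+N=e+2$ conditions, so these jets form a manifold of cost (4.3).

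The dependence has positive coefficients. Hence $\mathcal C=T$, $D$ is a half-space of $Y_1$, and $U=\{q<0\}$ for a quadratic form $q$ on $T$ that varies continuously with the jet. For (4.6) itself, $q=|x|^2-2x_3^2$. This form is positive definite on $T_0$ and negative at a zero of $Q$, and both properties hold for nearby jets of the manifold. So these are gap jets, and Lemma 4.1 completes the proof. ∎

In (4.5) and (4.6), the multipliers $\pm1$ for the equation $x_1x_2=0$ give opposite Lagrangian Hessians of index one. So the index conditions of [2], [3] do not detect these two examples either.

## 5. Quadratic mappings with a persistent zero.

Example (4.6) uses inequalities to reduce the dimension of the critical cone. Without inequalities we need a persistent zero for a system with far more variables than equations.

THEOREM 5.1. *Let $t\ge22$ and $a\ge2$ be integers, $N=(t+1)(a+1)$ and $k=2t+a+1$. There is a nonempty open set of quadratic mappings $\mathbb R^N\to\mathbb R^k$ which vanish only at the origin and for which the origin is a persistent zero.*

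By scaling, $Q(x)+Lx+c=0$ is then solvable for every linear $L$ and every $c$. In particular these mappings are surjective; see [5] for earlier work on surjectivity and nontrivial zeros of quadratic mappings.

We start from a mapping with many zeros of corank one and perturb it so that all its nontrivial zeros disappear. Any affine term that does not come from a translation will bring one of them back. The two hypotheses of the next lemma resemble perfection and eutaxy in Voronoi's theory of extreme forms.

LEMMA 5.2. *Let $Q_0,P:\mathbb R^N\to\mathbb R^k$ be quadratic, and let $Q_0$ have trivial kernel. Let $\mathcal Z$ be a set of pairs $(z,\lambda)$ with*

$$Q_0(z)=0,\qquad\operatorname{Im}Q_0'(z)=\lambda^\perp,\qquad\langle\lambda,P(z)\rangle\ne0.$$

*Assume:*

(a) *every linear $L$ with $\langle\lambda,Lz\rangle=0$ on $\mathcal Z$ equals $Q_0'(\bar z)$ for some $\bar z$;*

(b) *only $c=0$ satisfies $\langle\lambda,P(z)\rangle\langle\lambda,c\rangle\ge0$ on $\mathcal Z$.*

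*Then the origin is a persistent zero of $Q_\varepsilon:=Q_0+\varepsilon P$ for all small $\varepsilon>0$.*

*Proof.* Choose the signs of the $\lambda$ so that $\langle\lambda,P(z)\rangle>0$. Let $\mathcal L$ be a complement of $\{Q_0'(\bar z):\bar z\in\mathbb R^N\}$ in the space of linear mappings. We claim that for small $\varepsilon>0$,

$$Q_\varepsilon+L+c\ \text{ has a regular zero whenever }L\in\mathcal L\text{ and }\|L\|^2+|c|=1.\tag{5.1}$$

By compactness it suffices to prove this for $(L,c)$ near a given such pair $(L_0,c_0)$.

For $(z,\lambda)\in\mathcal Z$, substitute $x=(z+w)/\tau$, with $w$ in a complement of $\operatorname{Ker}Q_0'(z)$. The equation becomes

$$Q_\varepsilon(z+w)+\tau L(z+w)+\tau^2c=0.$$

By the implicit function theorem, its component in $\lambda^\perp$ determines $w$ smoothly, with $w=O(\delta)$ for $\delta:=|\varepsilon|+|\tau|\,\|L\|+\tau^2$. The remaining equation is

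$$\varphi(\tau):=\varepsilon\langle\lambda,P(z)\rangle+\tau\langle\lambda,Lz\rangle+\tau^2\langle\lambda,c\rangle+O(\delta^2)=0,$$

where $\varphi$ is smooth in $(\tau,\varepsilon,L,c)$. A simple root $\tau\ne0$ yields a regular zero. Note that $\varphi(0)>0$ for small $\varepsilon>0$.

If $L_0\ne0$, use (a) to choose a pair with $\langle\lambda,L_0z\rangle\ne0$. The implicit function theorem then gives a simple root, which cannot be $0$. If $L_0=0$, use (b) to choose a pair with $\langle\lambda,c_0\rangle<0$. For a small fixed $\tau_0>0$ and all $(\varepsilon,L,c)$ near $(0,0,c_0)$, the function $\varphi$ is concave on $[0,\tau_0]$ and negative at $\tau_0$. Again there is a simple nonzero root. This proves (5.1).

Fix $\varepsilon>0$ so small that (5.1) holds and that $\bar z\mapsto Q_\varepsilon'(\bar z)$ is still an isomorphism modulo $\mathcal L$. Suppose that mappings $F_j$ without zeros converge to $Q_\varepsilon$ in $C^2$ on a ball about $0$. By the inverse function theorem there are points $z_j\to0$ with $F_j'(z_j)\in\mathcal L$. Put $\rho_j:=(\|F_j'(z_j)\|^2+|F_j(z_j)|)^{1/2}$, so that $0<\rho_j\to0$.

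Along a subsequence, $\rho_j^{-2}F_j(z_j+\rho_jx)$ converges in $C^1$ on bounded sets to one of the mappings in (5.1). Its regular zero gives a zero of $F_j$ for large $j$, a contradiction. ∎

*Proof of Theorem 5.1.* The variables are $\sigma,b_1,\dots,b_t\in\mathbb R$ and $x_1,\dots,x_t,x_*\in\mathbb R^a$. Numerical indices are read modulo $t$, and sums do not include $*$. Put $s:=\sum_jb_j$. The mapping $Q_0$ has the $2t+1+a$ components

$$\begin{aligned}
S_j&=b_j(b_j-\sigma),\\
R_j&=\tfrac12\big(|x_j|^2-\sigma^2+b_{j+3}b_{j+4}\big),\\
R_*&=\tfrac12\Big(|x_*|^2-\tfrac12s(3\sigma-s)-2\sum_jb_jb_{j+1}\Big),\\
V&=\sum_jb_jx_j+(2\sigma-s)x_*.
\end{aligned}$$

The components $S_j$, $R_j$ and $R_*$ show that its kernel is trivial.

Fix a skew-symmetric matrix $(\chi_{ij})$ with off-diagonal entries $\pm1$ and $\chi_{1,7}=\chi_{7,13}=\chi_{13,1}=1$. Let $P$ vanish in the components $S_j$ and $V$, and let its other components be

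$$P_j=-\sigma^2+b_j\sum_i\chi_{ji}b_i+(t+1)b_{j+3}b_{j+4},\qquad P_*=s^2-\sigma^2.$$

Call a set of indices *separated* if it contains no two cyclically consecutive elements.

*Step 1: $Q_\varepsilon$ has no nontrivial zero for $\varepsilon>0$.* At a zero with $\sigma=0$, all $b_j$ vanish, and then all $x_j$ and $x_*$ vanish. So let $\sigma=1$. Then $b$ is the indicator vector of a set $I$ with $|I|=s$.

If $j+3,j+4\in I$, then $P_j\ge1$ and $|x_j|^2=-2\varepsilon P_j<0$. Hence $I$ is separated, and

$$|x_*|^2=\tfrac12s(3-s)-2\varepsilon(s^2-1).$$

This excludes $s\ge3$. In the other cases $V\ne0$:

- If $I=\emptyset$, then $V=2x_*$ and $|x_*|^2=2\varepsilon$.
- If $I=\{i\}$, then $V=x_i+x_*$, with $|x_i|^2=1+2\varepsilon$ and $|x_*|^2=1$.
- If $I=\{i,j\}$, then $V=x_i+x_j$ and $|x_i|^2-|x_j|^2=-4\varepsilon\chi_{ij}$.

*Step 2: the set $\mathcal Z$.* Let $z$ be a zero of $Q_0$ with $\sigma=1$ and support $I$ of $b$. Denote by $\mu_j,\mu_*,\eta$ the components of $\lambda$ belonging to $R_j,R_*,V$. The derivatives of $\langle\lambda,Q_0\rangle$ in $x_j$ and $x_*$ vanish exactly when

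$$\mu_jx_j+b_j\eta=0\quad\text{for all }j,\qquad\mu_*x_*+(2-s)\eta=0.\tag{5.2}$$

Since $\partial S_j/\partial b_j=2b_j-1=\pm1$, the vanishing of the derivatives in $b_j$ determines the other components of $\lambda$. The derivative in $\sigma$ then vanishes by Euler's identity. So the annihilator of $\operatorname{Im}Q_0'(z)$ is isomorphic to the solution space of (5.2).

Put $M_i:=\{i+2,\dots,i+5\}$. We use all zeros of the following five types. The vector $\xi$, and each $x_l$ or $x_*$ whose length is not prescribed, is a unit vector.

| Type | $I$ | Conditions | Nonzero entries of $(\mu,\mu_*,\eta)$ | $\langle\lambda,P(z)\rangle$ |
|---|---|---|---|---|
| 0 | $\emptyset$ | $x_*=0$ | $\mu_*=1$ | $-1$ |
| 1 | $\{i\}$ | $x_i=-x_*=\xi$ | $\mu_i=1,\ \mu_*=-1,\ \eta=-\xi$ | $-1$ |
| 2 | separated $\{i,j\}$ | $x_i=-x_j=\xi$ | $\mu_i=1,\ \mu_j=-1,\ \eta=-\xi$ | $2\chi_{ij}$ |
| 3 | separated triple | $x_*=0=\sum_Ix_l$ | $\mu_*=1$ | $8$ |
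| 4 | $\{i+3,i+4,j\}$, $j\notin M_i$ | $x_i=0$, $x_*=\sum_Ix_l$, $\lvert x_*\rvert^2=2$ | $\mu_i=1$ | positive |

All these zeros exist because $a\ge2$. In type 4 we allow $j=i$, and then $x_{i+3}\perp x_{i+4}$. In each case the solution space of (5.2) is the line spanned by the listed vector. For types 3 and 4, note that two of the vectors $x_l$, $l\in I$, are independent, which forces $\eta=0$.

Write a vector of $\mathbb R^k$ as $(\alpha,\beta,\beta_*,W)$, in the order of the components of $Q_0$, and put $\alpha_*:=\sum_l(2b_l-1)\alpha_l$. Its product with $\lambda$ is

$$\eta\cdot\Big(W+\sum_l(1-2b_l)\alpha_lx_l+\alpha_*x_*\Big)+\sum_l\mu_l\beta_l+\mu_*\beta_*+\sum_l\kappa_l\alpha_l,\tag{5.3}$$

where $\kappa_l:=(1-2b_l)\,\partial_{b_l}\big(\sum_j\mu_jR_j+\mu_*R_*\big)$. These coefficients do not depend on $\xi$ or on the vectors $x_l,x_*$. For type 2 they vanish if $i$ and $j$ have cyclic distance greater than four.

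*Step 3: hypothesis (b).* Let $c=(\alpha,\beta,\beta_*,W)$ satisfy the inequalities in (b). For $(i,j)=(1,7),(7,13),(13,1)$, the zeros of type 2 give

$$(\alpha_i+\beta_i)-(\alpha_j+\beta_j)\ \ge\ \xi\cdot\Big(W+\sum_{l\ne i,j}\alpha_lx_l+\alpha_*x_*\Big).$$

Since $\xi$ may be replaced by $-\xi$, the three left sides are nonnegative. Their sum is zero, so each is zero. The vector in parentheses therefore vanishes for all unit vectors $x_l,x_*$. This gives $W=0$ and, using all three pairs, $\alpha=0$.

Types 0 and 3 now give $\beta_*=0$. Type 1 gives $\beta_i\le0$, and type 4 gives $\beta_i\ge0$. Hence $c=0$.

*Step 4: hypothesis (a).* Let $L=(\alpha,\beta,\beta_*,W)$ be a linear mapping with $\langle\lambda,Lz\rangle=0$ on $\mathcal Z$. Every $Q_0'(\bar z)$ has this property, because $Q_0'(\bar z)z=Q_0'(z)\bar z$. We reduce $L$ to zero by subtracting such mappings.

By (5.3), the zeros of type 2 give

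$$\xi\cdot\Big(W(z)+\sum_{l\notin I}\alpha_l(z)x_l+\alpha_*(z)x_*\Big)=\Theta_I(z),\tag{5.4}$$

where $\Theta_I$ is a linear form. The zeros of type 1 give the same identity without the term $\alpha_*x_*$. The unit vectors $\xi$ and $x_l$, $l\notin I$, and in type 2 also $x_*$, vary independently. So we may separate terms by their parity in each of them.

Let $u_{lq}\cdot x_q$ be the part of $\alpha_l$ involving $x_q$. Given distinct $l,q\in\{1,\dots,t,*\}$, choose a separated pair $I$ avoiding them. The part of (5.4) that is odd in each of $\xi,x_l,x_q$ gives

$$(u_{lq}\cdot x_q)\,x_l+(u_{ql}\cdot x_l)\,x_q=0.$$

Since $a\ge2$, it follows that $u_{lq}=u_{ql}=0$. By the definition of $\alpha_*$ we then also have $u_{ll}=-u_{*l}=0$. Thus $\alpha$ depends only on $(\sigma,b)$.

Let $W_lx_l$ be the part of $W$ involving $x_l$. The parts odd in $\xi$ and in one further vector give

$$W_l=-\alpha_l(z)\operatorname{Id}\quad(\text{types 1 and 2},\ l\notin I),\qquad W_*=-\alpha_*(z)\operatorname{Id}\quad(\text{type 2}).\tag{5.5}$$

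Comparing $I=\{i\}$ with $I=\{i,j\}$ shows that $\alpha_l$ does not involve $b_j$ for $j\ne l$. The $S_l$-component of $Q_0'(\bar z)$ is $(2\bar b_l-\bar\sigma)b_l-\bar b_l\sigma$. So a subtraction with suitable $\bar b$ leaves $\alpha_l=\gamma_lb_l$.

By (5.5), $\alpha_*(z)=\gamma_i+\gamma_j$ is the same for all separated pairs. Hence all $\gamma_l$ are equal, and a subtraction with suitable $\bar\sigma$ gives $\alpha=0$. By (5.5) again, $W$ now depends only on $(\sigma,b)$, so it has the form $\sum_lb_l\bar x_l+(2\sigma-s)\bar x_*$. A last subtraction, with $\bar\sigma=0$ and $\bar b=0$, gives $W=0$.

The remaining conditions are

$$\beta_*=0\ \ (\text{types 0, 3}),\qquad\beta_i=\beta_*\ \ (\text{type 1}),\qquad\beta_i=\beta_j\ \ (\text{type 2}),\qquad\beta_i=0\ \ (\text{type 4}).$$

Each type is invariant under changing the sign of all the vectors $x_l,x_*$. So these conditions hold separately for the parts of $\beta_i,\beta_*$ involving the vectors and for the parts involving $(\sigma,b)$.

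Consider the vector parts. Type 0 gives $\beta_*=\nu_*\cdot x_*$. Type 1 gives $\beta_i=\nu_i\cdot x_i+\nu_i'\cdot x_*$ with $\nu_i-\nu_i'=-\nu_*$. Type 4 gives $\nu_i'=0$, and type 2 gives $\nu_i=-\nu_j$. Hence all these parts vanish.

Consider the scalar parts. By type 0, $\beta_*$ does not involve $\sigma$. Any two indices can be completed to separated triples by the same two further indices. So type 3 shows that the coefficients of the $b_l$ in $\beta_*$ are equal, and then that they are zero.

Finally write $\beta_i=\pi_i\sigma+\sum_j\omega_{ij}b_j$. Types 1 and 2 give $\pi_i=-\omega_{ii}$, and $\omega_{ij}=\omega_{ji}$ for separated pairs. Type 4 gives

$$\omega_{ij}=\omega_i:=-(\pi_i+\omega_{i,i+3}+\omega_{i,i+4})\qquad\text{for }j\notin M_i.\tag{5.6}$$

Hence $\omega_i=\omega_j$ whenever $i$ and $j$ have cyclic distance greater than five. In particular $\omega_i=\omega_{i+7}=\omega_{i+1}$, so all $\omega_i$ have a common value $\omega$. If $j\in M_i$, then $\{i,j\}$ is separated and $i\notin M_j$, so $\omega_{ij}=\omega_{ji}=\omega$ as well. Now (5.6) reads $\omega=-\omega$. Therefore $L=0$.

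*Step 5: conclusion.* By Step 1 and Lemma 5.2, $Q_\varepsilon$ has both required properties for small $\varepsilon>0$. The absence of nontrivial zeros is an open condition. Persistence of the origin is also open, because by homogeneity it need only be checked on the unit ball. ∎

## 6. Problems with equality constraints only.

For the lower bound we use Arutyunov's idea [2], [3] that multipliers of small index generate a pointed cone unless some multiplier has small rank. We also need the following fact from [1, Chapter 20]: *a quadratic mapping $P$ into $\mathbb R^k$ with $\operatorname{ind}\langle\lambda,P\rangle\ge k$ for all $\lambda\ne0$ has a regular zero.*

PROPOSITION 6.1. *For every gap jet there is $\lambda\ne0$ in $Y_2$ with $\operatorname{rank}\langle\lambda,Q\rangle\le(k+1)(2k-1)$.*

*Proof.* Suppose not. Let $\Omega$ be the compact set of unit vectors $\lambda\in Y_2$ with $\operatorname{ind}\langle\lambda,Q\rangle\le2k-1$. If $0\in\operatorname{conv}\Omega$, then by Carathéodory's theorem there is $\lambda\in\Omega$ such that $-\lambda$ is a nonnegative combination of $k$ elements of $\Omega$. The index is subadditive, so $\langle\lambda,Q\rangle$ has rank at most $(k+1)(2k-1)$, which is excluded. Hence there is $v\ne0$ with $\langle\lambda,v\rangle>0$ on $\Omega$.

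The jet is not realizable, so (2.1) fails for this constant $v$. Thus $Q(x_j)=-\varepsilon_jv$ for some $x_j\to z\in U$ and $\varepsilon_j\downarrow0$. Choose subspaces $E_j\subset\operatorname{Ker}Q'(x_j)$ of codimension $k$ in $T$. We may assume $E_j\to E$.

Consider $P(w,u):=Q(w)-|u|^2v$ on $E\times\mathbb R^k$. For a unit vector $\lambda\in\Omega$, the form $\langle\lambda,P\rangle$ has index $k$ on the second factor. For a unit vector $\lambda\notin\Omega$, it has index at least $k$ on $E$. So $P$ has a regular zero $(w,u)$.

It follows that $Q|_E$ takes the value $v$ at a regular point. If $u\ne0$, the point $w/|u|$ serves, since $v$ is a multiple of $Q'(w)w$. If $u=0$, then $w$ is a regular zero of $Q|_E$, and we rescale a nearby preimage of a small positive multiple of $v$.

By the implicit function theorem there are bounded $w_j\in E_j$ with $Q(w_j)=v$ and $Q'(w_j)E_j=Y_2$. The points $y_j:=x_j+\sqrt{\varepsilon_j}\,w_j$ tend to $z$ and satisfy

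$$Q(y_j)=0,\qquad Q'(y_j)|_{E_j}=\sqrt{\varepsilon_j}\,Q'(w_j)|_{E_j}.$$

So $U$ contains regular zeros of $Q$, contrary to Lemma 2.1. ∎

THEOREM 6.2. *Let $m=0$, $r\ge2$ and $e\ge1$.*

1. *We have $p(n,0,r)\ge e^{3/2}/6$.*
2. *If $r\le\sqrt e/3$, then $e^2/4\le p(n,0,r)\le(e+1)(e+3)$.*
3. *If $e=t^2+1$ with an integer $t\ge22$, and $r\ge3t+2$, then $p(n,0,r)\le7e^{3/2}$.*

*Proof.* Here $T=\operatorname{Ker}G'(0)$ has dimension $k+e$, and gap jets have $k\ge2$. If $k>\sqrt e/3$, the cost (4.1) exceeds $ke/2>e^{3/2}/6$.

If $k\le\sqrt e/3$, then $(k+1)(2k-1)\le\frac94k^2\le e/4$. By Proposition 6.1, some $\langle\lambda,Q\rangle$ with $\lambda\ne0$ has nullity $\nu\ge k+3e/4$. For fixed $\lambda$ this imposes $\nu(\nu+1)/2$ conditions, and the direction of $\lambda$ has $k-1$ degrees of freedom. So the cost is at least

$$\tfrac12\nu(\nu+1)-(k-1)\ge e^2/4.$$

Lemma 4.1 gives both lower bounds. The upper bound in part 2 is contained in Theorem 4.2.

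For part 3, apply Theorem 5.1 with $a=t+1$, so that $k=3t+2$ and $N+1=k+e$. Consider the feasible jets of corank $k$ with the following properties: $Q$ has a one-dimensional kernel $Z$, the induced mapping on $T/Z$ is equivalent to a member of the open set of Theorem 5.1, and $f'(0)|_Z\ne0$.

The zeros of $Q$ are the points of $Z$. None is regular, so (G) holds by Lemma 2.1. The half-space $U=\{z\in T:f'(0)z<0\}$ contains a point of $Z$. This zero is persistent, as one sees by restricting to an affine hyperplane through it transversal to $Z$. By Proposition 2.4 these are gap jets.

The existence of the kernel imposes $k(N+1)-N$ conditions, and the other requirements are open. So these jets form a manifold of cost

$$k(k+e)-e+k(N+1)-N=6t^3+20t^2+27t+9\le7t^3\le7e^{3/2}.$$

Lemma 4.1 completes the proof. ∎

Thus the exponent $3/2$ in part 1 cannot be increased. The exact value of $p(n,m,r)$ for $r\ge3$ and $m<e-1$ is not determined here.
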